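# Conditional Random Sampling Without a Common Permutation: Optimal Sketches for Multi-way Associations in Boolean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Conditional Random Sampling (CRS)* estimates multi-way associations from sketches of single rows, provided that all rows are sketched with the same random permutation. We ask what can be estimated when they are not. Consider a fixed number $r$ of boolean rows of length $D$, each compressed to $k$ bits, with $k$ at most a small constant times $D$.

If independent seeds are shared within prescribed groups of rows, the best worst-case mean squared error for the $r$-way association has order $\min\{D^2, D(D/k)^\rho\}$, where $\rho$ is the fractional cover number of the groups. A version of CRS attains this rate, and the lower bound holds for all classical sketches and estimators. The result extends to unequal sketch sizes and to every linear statistic of the contingency table that the margins do not determine, provided the sketches have room for the margins.

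We also treat seeds drawn from a finite, exchangeable, dependent source. There the better of sampling and random projections attains the optimal exponent. For noisy copies of one seed, the better method changes at correlation $1/(r-1)$.

## 1 Introduction

*Conditional Random Sampling (CRS)*, due to Li, Church and Hastie [1], permutes the columns of a data matrix and stores the first few non-zeros of each row. Any group of these sketches yields a random sample of columns. In a term-document matrix, for instance, one can then estimate how many documents contain $r$ given words.

The method relies on all rows using one permutation, just as random projections rely on one projection matrix. Rows may, however, be sketched at different sites. Some sites may have agreed on a seed while others have not, or each may hold an imperfect copy of it. The seeds can accompany the sketches to the estimator, but by then the data are gone. *How much accuracy is lost, and is sampling still the right method?*

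We give two answers for boolean data and fixed $r$.

* **Seeds shared within groups (Theorem 1).** For every pattern of sharing, sampling is optimal up to a constant factor in worst-case mean squared error. With $k\le cD$ bits per row, the error for the $r$-way association has order $\min\{D^2,D(D/k)^\rho\}$. The exponent $\rho$ is the value of a covering linear program, and ranges from $1$ for a common seed to $r$ for private seeds.
* **Correlated seeds (Theorem 5).** For a finite exchangeable source with dependent components, the optimal exponent is $\min\{\rho,r-1\}$, where $\rho$ is now a hypercontractivity constant of the source. Sampling achieves the first term, and random projections achieve the second.

Several special cases are known. For two rows with a common seed, the lower bound is that of the one-way Gap-Hamming problem [2]. For two rows with private seeds, testing equality costs $\Theta(\sqrt D)$ bits [3, 4, 5]; see [6] for more players. Two players with correlated seeds were studied in [7, 8]. In particular, [7] relates communication to the probability of sampling the same item, and [8] shows that random projections tolerate noise in the seed. Mixtures of common and private sampling are used for join estimation in [9].

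The closest work is that of Gavinsky, Ito and Wang [10], who considered patterns in which every $t$ of the $r$ players share a seed. For $2\le t<r$, they proved that a constant-gap parity problem needs $\Omega(D^{1-t/r})$ communication, even with quantum messages. For estimation to within a small constant times $D$ with private seeds, these earlier results give the exponent $\max\{1/2,1-2/r\}$. We show that the exact exponent is $1-1/r$, so three rows need $D^{2/3}$ bits. We also obtain all other patterns, the full dependence on accuracy and on individual sketch sizes, and the case of correlated seeds. Unlike [10], we treat classical sketches only.

The main new step is Proposition 2, a Cramér–Rao type inequality that needs no unbiasedness. It chooses a hard data distribution by maximizing one functional, which combines the bias of the estimator with entropy penalties. Fitting the hard distribution to a private-coin protocol is an idea from [5, 11]. Removing correlations at a small cost in entropy appears in [12, 13]. The relation between convex envelopes of entropy and strong data processing is from [14].

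## 2 The Procedures Under Partial Coordination

Let $u_1,\dots,u_r\in\{0,1\}^D$, with $r\ge2$. Row $i$ has a seed $\omega_i$ and stores a sketch $K_i=K_i(u_i,\omega_i)\in\{0,1\}^{k_i}$. The seeds are independent of the data. The estimator sees all the sketches and all the randomness, which we denote by $\omega$.

A linear statistic of the $r$-way contingency table has the form $T=\sum_{t=1}^D w(u_{1t},\dots,u_{rt})$. Expanding $w$ as a multilinear polynomial gives

$$T=\sum_{S\subseteq[r]}c_S\,a_S,\qquad a_S=\sum_{t=1}^D\prod_{i\in S}u_{it}.\tag{1}$$

The $a_{\{i\}}$ are the *margins*, and $a_{[r]}$ is the *$r$-way association*. We call $S$ an *interaction* of $T$ if $|S|\ge2$ and $c_S\ne0$. For example, the $l_1$ distance of two rows has one interaction. The quantity of interest is

$$\mathcal R=\inf_{\text{sketches},\,\hat T}\ \max_{u_1,\dots,u_r}\ \mathrm E(\hat T-T)^2 .$$

Positive constants $c,C$ depend only on $r$ and $w$, and in Sections 5 and 6 also on the source of the seeds.

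### 2.1 The Sketching Procedure

A *pattern* is a family $\mathcal E$ of non-empty subsets of $[r]$ that includes all singletons. Each group $e\in\mathcal E$ has an independent, unlimited random string. The seed $\omega_i$ consists of the strings of the groups containing $i$.

Group $e$ orders the columns by i.i.d. uniform labels $\pi_e(t)\in[0,1]$. Given rates $q_e\in(0,1]$, row $i$ keeps its entry in column $t$ when

$$\pi_e(t)\le q_e\quad\text{for every } e\ni i.\tag{2}$$

Thus a row keeps the columns near the front of every permutation it knows. If the only rate below one belongs to $e=[r]$, this is CRS with a fixed threshold.

### 2.2 The Estimation Procedure

A column passes all the thresholds with probability $\theta=\prod_e q_e$, and every row has then kept it. Let $\mathcal C$ be the set of such columns. The estimator

$$\hat a_S=\frac1\theta\sum_{t\in\mathcal C}\prod_{i\in S}u_{it}\qquad\text{is unbiased, with}\qquad \mathrm{Var}(\hat a_S)=a_S\Big(\frac1\theta-1\Big).\tag{3}$$

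### 2.3 The Storage Cost

The seeds determine which columns are kept, so row $i$ stores $D\prod_{e\ni i}q_e$ bits on average. For $k_i\le D$, the largest sampling rate that the rows in $S$ can afford is

$$\theta_S=\max\Big\{\prod_e q_e:\ \prod_{e\ni i}q_e\le \frac{k_i}{D}\ \text{ for all } i\in S\Big\}.\tag{4}$$

After taking logarithms, linear programming duality gives

$$\theta_S=\min\Big\{\prod_{i\in S}\Big(\frac{k_i}{D}\Big)^{\lambda_i}:\ \lambda\ge0,\ \sum_{i\in e\cap S}\lambda_i\le1\ \text{ for all } e\in\mathcal E\Big\}.\tag{5}$$

If all $k_i=k$, then $\theta_{[r]}=(k/D)^\rho$. Here $\rho$ is the *fractional cover number*: the least total weight on the groups that gives every row weight at least one.

## 3 The Optimal Error for Shared Seeds

**Theorem 1.** *Fix any pattern, and let $T$ have at least one interaction. Suppose $1\le k_i\le c_0D$ for all $i$, where $c_0=c_0(r,w)>0$ is small enough. If a margin occurs in (1), suppose also that all $k_i\ge2\lceil\log_2(D+1)\rceil$. Let $\theta_*$ be the least $\theta_S$ over the interactions $S$. Then*

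$$c\,\min\{D^2,\,D/\theta_*\}\ \le\ \mathcal R\ \le\ C\,\min\{D^2,\,D/\theta_*\}.$$

For the $r$-way association, root mean squared error $\epsilon D$ therefore costs $k\asymp D^{1-1/\rho}\epsilon^{-2/\rho}$ bits per row, in the range $C/\sqrt D\le\epsilon\le c$.

| Pattern | $\rho$ | Bits per row |
|---|---|---|
| One common seed | $1$ | $\epsilon^{-2}$ |
| Three rows, a seed for each pair | $3/2$ | $D^{1/3}\epsilon^{-4/3}$ |
| One row shares a separate seed with each other row | $r-1$ | $D^{1-1/(r-1)}\epsilon^{-2/(r-1)}$ |
| Private seeds only | $r$ | $D^{1-1/r}\epsilon^{-2/r}$ |

*Proof of the upper bound.* The estimate $0$ has squared error at most $CD^2$.

For the other term, store any required margins exactly, and reserve $b_i=k_i/2^{r+1}$ bits of row $i$ for each interaction $S$. For that interaction use the optimal rates in (4), each divided by $2^{r+2}$. A row $i\in S$ then keeps a binomial number of entries with mean at most $b_i/2$. By Chebyshev's inequality, this number exceeds $b_i$ with probability at most $C/k_i$.

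The estimator can see from the seeds whether such an overflow occurred. If so, it estimates $a_S$ by $0$. Otherwise it uses (3), clipped to $[0,D]$. Since $\theta_S\le k_i/D$ for $i\in S$, the mean squared error for $a_S$ is at most

$$CD/\theta_S+C\sum_{i\in S}D^2/k_i\le C'D/\theta_S .$$

Combining the boundedly many terms of (1) finishes the proof. ∎

The lower bound is proved in Section 4.

**Sparse data.** Suppose each row has at most $f$ non-zeros, $T=a_{[r]}$, and all $k_i=k\le c_0f$. Restricting the data to $f$ columns gives the lower bound $c\min\{f^2,f(f/k)^\rho\}$. Conversely, a row can store the IDs of its non-zeros that satisfy (2), or an overflow flag. The argument above, with clipping to $[0,f]$, then gives the upper bound $Cf\,(f\log D/k)^\rho$. Hence the sparsity replaces the dimension, up to the cost of writing IDs.

## 4 A Lower Bound for Arbitrary Sketches

We first attach a positive semidefinite matrix to each sketch. We then bound how well these matrices can overlap under a given distribution of seeds.

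### 4.1 Choosing the Hard Data

**Proposition 2.** *Let the seeds have any joint distribution, and let $c_{[r]}\neq0$. Suppose $\mathrm E(\hat T-T)^2\le\Delta^2$ for all data, where $\Delta\le cD$. Then there are symmetric $D\times D$ matrices $G_i=G_i(\omega_i)$, with diagonal entries at most $1$, such that*

$$0\preceq G_i\preceq2\,\mathrm{Id},\qquad \mathrm E\,G_i\preceq 2p_i\,\mathrm{Id},\qquad p_i=256\,r\,k_i/D,\tag{6}$$

*and*

$$(\Delta^2+D)\,J\ge cD^2,\qquad\text{where } J=\mathrm E\sum_{s,t=1}^D\prod_{i=1}^rG_i(s,t).\tag{7}$$

*Proof.* Change variables to $x_{it}=2u_{it}-1$. Rescale $T$ and $\hat T$ so that $\prod_i x_{it}$ has coefficient $1$ in $w$. Put

$$\delta=\frac1{256r},\qquad \alpha=\frac1{r2^{r+2}},$$

so that $p_i=k_i/(\delta D)$. We may assume $\Delta\le\alpha\delta D$. Let $A(x)=T(x)-\mathrm E_\omega\hat T$, and note that $|A|\le\Delta$.

Let $X_1,\dots,X_r$ be independent rows with arbitrary laws $\nu_1,\dots,\nu_r$ on $\{\pm1\}^D$, independent of $\omega$. With entropies in bits, define

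$$\Phi_i(\nu_i)=H(X_i)-\frac78\sum_tH(X_{it})-\frac1{p_i}H(K_i\mid\omega_i),$$

$$\Psi(\nu_1,\dots,\nu_r)=\mathrm E\,A(X)+\alpha\sum_i\Phi_i(\nu_i).$$

The function $\Psi$ is continuous on a compact set. **Fix a maximizer.** All expectations below refer to it. Write

$$\mu_{it}=\mathrm EX_{it},\qquad Y_i=X_i-\mathrm EX_i,\qquad \Sigma_i=\mathrm E\,Y_iY_i^{\mathsf T}.$$

*Step 1: most entries are nearly unbiased.* Let $M=\sum_{i,t}\mu_{it}^2$. Subadditivity of entropy and the bound $H(X_{it})\le1-\mu_{it}^2/2$ give

$$\Psi\le\Delta+\alpha\,(rD/8-M/16).$$

At the uniform laws, $H(K_i\mid\omega_i)\le k_i$ gives $\Psi\ge-\Delta+\alpha r(D/8-\delta D)$. Therefore $M/16\le2\Delta/\alpha+r\delta D\le2r\delta D$, that is,

$$M\le D/8.\tag{8}$$

*Step 2: perturbing one row.* Let $g(X_i)$ have mean zero and satisfy $|g|\le1$. Draw a sign $\sigma$ with $\Pr(\sigma=1\mid X_i)=(1+g)/2$. This sign is uniform and independent of $\omega$. Given $\sigma$, the row has law $\nu_i(1+\sigma g)$. Hence

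$$\mathrm E_\sigma\Phi_i\big(\nu_i(1+\sigma g)\big)-\Phi_i(\nu_i)=-I(\sigma;X_i)+\frac78\sum_tI(\sigma;X_{it})+\frac1{p_i}I(\sigma;K_i,\omega_i).\tag{9}$$

The term $\mathrm E\,A$ is linear in $\nu_i$, so its average does not change. By maximality, (9) is at most zero.

Replace $g$ by $hg$ and let $h\to0$. For each observation $V$ appearing in (9),

$$I(\sigma;V)=\frac{h^2}{2\ln2}\,\mathrm E\big(\mathrm E[g\mid V]\big)^2+O(h^4).$$

It follows that every mean-zero function $g$, of any magnitude, satisfies

$$\frac78\sum_t\mathrm E\big(\mathrm E[g\mid X_{it}]\big)^2+\frac1{p_i}\mathrm E\big(\mathrm E[g\mid K_i,\omega_i]\big)^2\le\mathrm Eg^2.\tag{10}$$

Define

$$m_i=\mathrm E[Y_i\mid K_i,\omega_i],\qquad G_i=\mathrm E[m_im_i^{\mathsf T}\mid\omega_i].$$

Take $g=v^{\mathsf T}Y_i$ in (10). Since $\mathrm{Var}(X_{it})\le1$, Cauchy–Schwarz gives $(\Sigma_iv)_t^2\le\mathrm E(\mathrm E[g\mid X_{it}])^2$. Thus

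$$\tfrac78\|\Sigma_iv\|^2+p_i^{-1}\,v^{\mathsf T}(\mathrm EG_i)\,v\le v^{\mathsf T}\Sigma_iv\qquad\text{for all }v.$$

This implies $\Sigma_i\preceq\frac87\mathrm{Id}$ and $\mathrm EG_i\preceq p_i\Sigma_i$. Jensen's inequality gives $G_i\preceq\Sigma_i$, because $Y_i$ is independent of $\omega_i$. This proves (6) and the bound on the diagonal.

*Step 3: perturbing all rows.* Fix a column $t$, and take $g_i=Y_{it}/2$. Let $(\sigma_1,\dots,\sigma_r)$ be uniform among the sign vectors with product $1$. Replace each $\nu_i$ by $\nu_i(1+\sigma_ig_i)$.

Every non-empty proper subproduct of the signs has mean zero, so

$$\mathrm E_\sigma\prod_i(1+\sigma_ig_i)=1+\prod_ig_i .$$

The average change in $\mathrm E\,A$ is therefore $2^{-r}\,\mathrm E[A\prod_iY_{it}]$. By (9), each $\Phi_i$ falls on average by at most one bit. Maximality now gives $\mathrm E[A\prod_iY_{it}]\le2^r\alpha r=1/4$. Summing over $t$, we obtain

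$$\mathrm E[AZ]\le D/4,\qquad\text{where } Z=\sum_t\prod_iY_{it}.\tag{11}$$

This inequality takes the place of unbiasedness.

*Step 4: the estimator correlates with $Z$.* A monomial of $T$ that omits a row is orthogonal to $Z$. Hence

$$\mathrm E[TZ]=\sum_{s,t}\prod_i\Sigma_i(s,t).$$

The terms with $s=t$ sum to $\sum_t\prod_i(1-\mu_{it}^2)\ge D-M$. For the other terms, $\Sigma_i^2\preceq\frac87\Sigma_i$ gives

$$\sum_{s\ne t}\Sigma_i(s,t)^2\le\sum_t\Sigma_i(t,t)\Big(\frac87-\Sigma_i(t,t)\Big)\le\frac D7+M .$$

Apply Cauchy–Schwarz to the first two factors, and bound the others by $1$ in absolute value. By (8), $\mathrm E[TZ]\ge D-D/7-2M\ge D/2$. Together with (11), this yields

$$\mathrm E[\hat TZ]\ge D/4.\tag{12}$$

*Step 5: conclusion.* Given $\omega$ and all the sketches, the rows remain independent. The conditional expectation of $Z$ is therefore $\sum_t\prod_im_{it}$. Conditioning on $\omega$ shows that the second moment of this sum is exactly $J$. Since $\mathrm EZ=0$, Cauchy–Schwarz and (12) give

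$$D^2/16\le\mathrm E(\hat T-\mathrm ET)^2\,J\le\big(2\Delta^2+2\,\mathrm{Var}(T)\big)J .$$

It remains to show that $\mathrm{Var}(T)\le CD$. In centered variables,

$$T-\mathrm ET=\sum_{\emptyset\ne B\subseteq[r]}\ \sum_td_{B,t}\prod_{i\in B}Y_{it},\qquad|d_{B,t}|\le C.$$

For fixed $B$, the covariance matrix of the products is the entrywise product of the $\Sigma_i$, $i\in B$. It is a principal submatrix of their tensor product, so its norm is at most $2^r$. Each inner sum thus has variance at most $CD$. This proves (7). ∎

### 4.2 Bounding the Overlap

Call $\lambda\in[0,1]^r$ *admissible* for the seeds if

$$\mathrm E\prod_if_i(\omega_i)^{\lambda_i}\le\prod_i\big(\mathrm Ef_i(\omega_i)\big)^{\lambda_i}\tag{13}$$

for all bounded $f_i\ge0$. Factors with $\lambda_i=0$ are read as $1$.

For indicator functions, (13) bounds the probability that all rows sample the same column. The diagonal terms of $J$ obey the same kind of bound. The off-diagonal terms account for sketches that mix columns, and they need an extra condition.

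**Lemma 3.** *Let the $G_i$ be as in Proposition 2. Then $J\le CD\prod_ip_i^{\lambda_i}$ in each of the following cases.*

*(a) The vector $\lambda$ is admissible and $\sum_i\min\{\lambda_i,1-\lambda_i\}\ge1$.*

*(b) The vector $\lambda$ is the indicator of a set $B$ of rows whose seeds are mutually independent.*

*Proof.* (a) Fix $s$, and let $U_i(t)=|G_i(s,t)|$. Positive semidefiniteness gives $U_i(t)\le\frac12(G_i(s,s)+G_i(t,t))$. Hence $U_i(t)\le1$ and $\mathrm EU_i(t)\le2p_i$. Moreover,

$$\sum_tU_i(t)^2=G_i^2(s,s)\le2G_i(s,s).$$

The numbers $y_i(t)=\mathrm EU_i(t)^2/(4p_i)$ therefore satisfy $\sum_ty_i(t)\le1$.

For $z\ge2$ we have $\mathrm EU^z\le\mathrm EU^2$. For $1\le z\le2$, Hölder's inequality gives $\mathrm EU^z\le(\mathrm EU)^{2-z}(\mathrm EU^2)^{z-1}$. Taking $z=1/\lambda_i$, we obtain in both cases

$$\big(\mathrm EU_i(t)^{1/\lambda_i}\big)^{\lambda_i}\le(4p_i)^{\lambda_i}\,y_i(t)^{\min\{\lambda_i,1-\lambda_i\}}.$$

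When $\lambda_i=0$, use $U_i(t)\le1$ instead. By (13),

$$\sum_t\mathrm E\prod_iU_i(t)\le\prod_i(4p_i)^{\lambda_i}\ \sum_t\prod_iy_i(t)^{\min\{\lambda_i,1-\lambda_i\}} .$$

The last sum can only grow if its exponents are lowered until they add up to $1$. It is then at most $1$ by Hölder's inequality. Summing over $s$ proves (a).

(b) Let $d=\sum_t\mathbf e_t^{\otimes r}$, where the $\mathbf e_t$ are the coordinate vectors. Then $\|d\|^2=D$ and $J=d^{\mathsf T}\,\mathrm E[G_1\otimes\dots\otimes G_r]\,d$. Bound each factor outside $B$ by $2\,\mathrm{Id}$. The expectation of the other factors is $\bigotimes_{i\in B}\mathrm EG_i$, which is bounded using (6). ∎

### 4.3 Completing the Proof of Theorem 1

We use Finner's inequality [15]. It states that (13) holds whenever each $\omega_i$ is a subcollection of a family of independent variables and, for every variable, the $\lambda_i$ of the rows that see it sum to at most $1$.

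Choose an interaction $S$ with $\theta_S=\theta_*$, and set all other rows to zero. Their sketches are then functions of $\omega$, and the remaining statistic has top coefficient $c_S\ne0$. So we may assume $S=[r]$. If the worst-case root mean squared error $\Delta$ exceeds $cD$, we are done. Otherwise Proposition 2 applies.

Let $\lambda$ be a vertex of the polytope in (5) that attains the minimum. It lies in $[0,1]^r$ and is admissible by Finner's inequality. If $\sum_i\min\{\lambda_i,1-\lambda_i\}\ge1$, then Lemma 3(a) applies.

Otherwise the nearest 0/1 vector $\lambda'$ satisfies $\|\lambda-\lambda'\|_1<1$. All constraints in (5) have 0/1 coefficients and integer right-hand sides. Every constraint that is tight at $\lambda$ is therefore tight at $\lambda'$. Since $\lambda$ is a vertex, $\lambda=\lambda'$. Its support meets each group at most once, so Lemma 3(b) applies.

In both cases $J\le CD\theta_*$, and (7) gives $\Delta^2+D\ge cD/\theta_*$. Finally, $\theta_*\le c_0$. For $c_0$ small enough, we conclude that $\Delta^2\ge cD/(2\theta_*)$. ∎

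## 5 Random Projections With Correlated Seeds

We now replace exact sharing by a *source* $(W_1,\dots,W_r)$ on a finite alphabet. The source is sampled independently as often as needed. Row $i$ sees the $i$th component of every sample, and also has private randomness.

We assume that the source is *exchangeable*, meaning that its law is invariant under permutations of the rows. We also assume that it is *dependent*, meaning that its components are not mutually independent.

Any such source supports product estimators of the kind used in [16, 17].

**Lemma 4.** *There are real functions $\varphi_i$ of finitely many samples, each computable by row $i$, such that $\mathrm E\prod_{i=1}^r\varphi_i=1$ and $\mathrm E\prod_{i\in B}\varphi_i=0$ for every non-empty proper subset $B\subset[r]$.*

*Proof.* Say that $B$ *splits* if $(W_i)_{i\in B}$ is independent of the other components. Splitting sets are closed under intersection, because two factorizations of a law refine to a common one. If a non-empty proper set splits, then so does every set of the same size, by exchangeability. Taking intersections, every singleton splits, and the components are independent. Hence no non-empty proper set splits.

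Fix such a set $B$. For functions $\psi_i$ of one sample, write $F_B=\mathrm E\prod_{i\in B}\psi_i(W_i)$ and $F=F_{[r]}$. We claim that some choice has $F_B=0$ and $F\ne0$.

Suppose not. Let the $\psi_i$, $i\in B$, range over a small box around the constant function $1$, so that $F_B\neq0$. As linear functionals of any one of these $\psi_i$, the kernel of $F_B$ lies in the kernel of $F$. The two are therefore proportional, and $F/F_B$ does not depend on that $\psi_i$. Replacing these functions by $1$ in turn gives $F=F_B\,F_{[r]\setminus B}$ on the box. By multilinearity the identity holds everywhere. Thus $B$ splits, a contradiction.

Use a separate sample for each $B$, with the functions just found, and let $\varphi_i$ be the product of row $i$'s functions. Expectations multiply across samples. Rescaling $\varphi_1$ completes the proof. ∎

Divide the columns into $\lceil D/b\rceil$ blocks $L$ of size at most $b\le D$. For each column $t$, take an independent copy $(\varphi_{1t},\dots,\varphi_{rt})$. The projections and the estimator are

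$$v_{iL}=\sum_{t\in L}u_{it}\varphi_{it},\qquad\hat a_{RP}=\sum_L\prod_{i=1}^rv_{iL}.$$

In the expansion of a product, every term that involves two different columns has mean zero by Lemma 4. Hence $\hat a_{RP}$ is unbiased for $a_{[r]}$.

Each $v_{iL}$ is a sum of at most $b$ independent, bounded, centered variables, so $\mathrm Ev_{iL}^{2r}\le Cb^r$. Hölder's inequality and the independence of the blocks give

$$\mathrm{Var}(\hat a_{RP})\le CD\,b^{\,r-1}.\tag{14}$$

Since $\varphi_i$ takes finitely many values, $v_{iL}$ can be stored exactly in $C\log(b+1)$ bits. A budget of $k\le D/2$ bits therefore permits $b=\lceil C(D/k)\log(D/k)\rceil$. If this value exceeds $D$, the estimate $0$ already has squared error at most $CDb^{r-1}$.

## 6 Comparing Sampling With Random Projections

For a source, define

$$\rho=r\cdot\max\{\lambda\in[0,1]:(\lambda,\dots,\lambda)\text{ is admissible for }(W_1,\dots,W_r)\}.$$

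Hölder's inequality gives $\rho\ge1$.

Admissibility passes from one sample to the complete seeds. For finitely many samples, integrate them out one at a time. Private randomness is integrated out by Jensen's inequality, and infinitely many samples follow by martingale convergence. In particular, if each row uses its seed to select a column with probability $p$, then all rows select it with probability at most $p^\rho$.

### 6.1 Exchangeable Sources

**Theorem 5.** *Fix a finite, exchangeable, dependent source, and let $\beta=\min\{\rho,r-1\}$. Suppose $c_{[r]}\ne0$ and all $k_i=k$, where $1\le k\le c_0D$ and $c_0$ is small enough. Then, for every $\eta>0$,*

$$c\,\min\{D^2,\ D(D/k)^\beta\}\ \le\ \mathcal R\ \le\ C_\eta\,D\,(D/k)^{\beta+\eta}.$$

*The upper bound is attained by sampling if $\rho<r-1$, and by random projections otherwise.*

*Proof.* By Jensen's inequality, lowering the exponents preserves admissibility. The constant vector $\lambda_i=\beta/r$ is therefore admissible. Its entries lie in $[1/r,1-1/r]$, so Lemma 3(a) gives $J\le CD(k/D)^\beta$. The lower bound follows from Proposition 2 as in Section 4.3.

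For the upper bound it suffices to estimate $a_{[r]}$. Any other $a_S$ is obtained by letting the rows outside $S$ sketch the all-ones vector, and dividing the budget among the terms of (1) costs a constant factor. For bounded $k$, the estimate $0$ suffices.

If $\rho\ge r-1$, use (14). Otherwise we convert a failure of (13) into a sampling rule, following the large-deviation method of Ahlswede and Gács [18].

Assume $\eta<1$, and put $\lambda=(\rho+\eta)/r$. This value is not admissible. So there are functions $f_i\ge0$ of one sample with

$$\mathrm Ef_i=1,\qquad z=\mathrm E\prod_if_i(W_i)^\lambda>1.$$

Let $P$ be the law of the source, and let $Q$ have density $\prod_if_i^\lambda/z$ with respect to $P$. Put $h=\frac1r\sum_i\mathrm E_Q\ln f_i(W_i)$. In nats,

$$0\le\mathrm{KL}(Q\|P)=r\lambda h-\ln z<r\lambda h.$$

Choose $h'\in(0,h)$ with $\mathrm{KL}(Q\|P)<r\lambda h'$.

Give each column $rN$ fresh samples, in $r$ batches of size $N$. On batch $j$, row $i$ applies $f_{i+j}$, with indices modulo $r$. The row keeps the column if the product of its $rN$ values is at least $e^{rNh'}$. By Markov's inequality, this happens with probability at most $p_N=e^{-rNh'}$.

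Now give batch $j$ the corresponding cyclic shift of $Q$. By exchangeability, each shift has divergence $\mathrm{KL}(Q\|P)$ from $P$. Under this new law, the law of large numbers shows that all rows keep the column with probability tending to $1$. Changing measure back to $P$, they all keep it with probability

$$\theta\ge\exp\{-rN(\mathrm{KL}(Q\|P)+o(1))\}\ge p_N^{\,r\lambda}$$

for all $N$ beyond some $N_0$.

Take the least $N\ge N_0$ with $p_N\le k/(2D)$. Then $\theta\ge c_\eta(k/D)^{\rho+\eta}$. Use the estimator (3), and treat overflows as in Section 3. ∎

### 6.2 Noisy Copies of One Seed

Let $W_0$ be a uniform sign. Let $W_i=W_0N_i$, where the $N_i$ are signs with mean $\gamma\in(0,1]$, independent of each other and of $W_0$.

The two-point hypercontractive inequality [19] states that

$$\big\|\mathrm E[f(W_i)\mid W_0]\big\|_r\le\|f\|_z\qquad\text{for } z=1+(r-1)\gamma^2 .$$

Combined with Hölder's inequality, it shows that the exponent $1/z$ is admissible. Conversely, suppose $1/z'$ is admissible, and take $f_i=(1+hW_i)^{z'}$ in (13). Comparing the terms of order $h^2$ gives $\binom r2\gamma^2\le r(z'-1)/2$, that is, $z'\ge z$. Hence $\rho=r/z$, and

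$$\beta=\min\Big\{\frac r{1+(r-1)\gamma^2},\ r-1\Big\}.$$

For $\gamma>1/(r-1)$, sampling has the optimal exponent. For $0<\gamma<1/(r-1)$, random projections have the optimal exponent, and they beat the sampling estimator (3) by a power of $D/k$.

At $\gamma=0$ the seeds are private, and Theorem 1 gives the exponent $r$. The optimal exponent therefore drops by a full unit as soon as the seeds have any fixed positive correlation.

### 6.3 Seeds With a Parity Constraint

Let $W_1,\dots,W_r$ be uniform signs subject to $\prod_iW_i=1$. This is the XOR-shared randomness of [10].

Any $r-1$ components are independent, so every 0/1 vector with exactly one zero is admissible. The admissible set is convex by Hölder's inequality, which gives $\rho\ge r-1$ and $\beta=r-1$. Estimating the $r$-way association with root mean squared error $\epsilon D$, for fixed small $\epsilon$, thus takes $D^{1-1/(r-1)+o(1)}$ bits per row.

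## 7 Conclusion

The common permutation is what allows CRS to reach error $\epsilon D$ with a number of samples independent of $D$. When permutations are shared only within groups, the worst-case loss for a fixed number of boolean rows is given by a fractional cover, and no classical sketch improves on sampling by more than a constant factor. When the seeds come from a finite, exchangeable, dependent source, one of the two methods compared in [1] always has the optimal exponent.

Our constants depend on $r$. The bounds for sparse rows differ by a power of $\log D$, and those for correlated seeds by a factor $(D/k)^\eta$. Proposition 2 holds for arbitrary seeds, but we have not determined the optimal exponent for general non-exchangeable sources.

## References

[1] P. Li, K. W. Church and T. J. Hastie. Conditional random sampling: A sketch-based sampling technique for sparse data. *NIPS*, 2006.

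[2] D. P. Woodruff. Optimal space lower bounds for all frequency moments. *SODA*, 2004.

[3] A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 1996.

[4] I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. *STOC*, 1996.

[5] L. Babai and P. G. Kimmel. Randomized simultaneous messages: Solution of a problem of Yao in communication complexity. *CCC*, 1997.

[6] O. Fischer, R. Oshman and U. Zwick. Public vs. private randomness in simultaneous multi-party communication complexity. *SIROCCO*, 2016.

[7] M. Bavarian, D. Gavinsky and T. Ito. On the role of shared randomness in simultaneous communication. *ICALP*, 2014.

[8] C. L. Canonne, V. Guruswami, R. Meka and M. Sudan. Communication with imperfectly shared randomness. *ITCS*, 2015.

[9] D. Huang, D. Y. Yoon, S. Pettie and B. Mozafari. Joins on samples: A theoretical guide for practitioners. *PVLDB*, 2019.

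[10] D. Gavinsky, T. Ito and G. Wang. Shared randomness and quantum communication in the multi-party model. *CCC*, 2013.

[11] J. Acharya, C. L. Canonne and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 2020.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[13] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

[14] V. Anantharam, A. Gohari, S. Kamath and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

[15] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

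[16] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *STOC*, 1996.

[17] A. Dobra, M. Garofalakis, J. Gehrke and R. Rastogi. Processing complex aggregate queries over data streams. *SIGMOD*, 2002.

[18] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

[19] R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9 and 10. Cambridge University Press, 2014.
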